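# On center separation and sample size: rates for k-means from a uniform sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many uniform samples are saved by separating the centers of a $k$-means instance. Suppose every optimal cluster holds at least a fraction $p$ of the data, and the centers satisfy the separability condition of Tang and Monteleoni with parameter $f\ge32$. For $\epsilon$ above a constant multiple of $1/f^2$, a $(1+\epsilon)$-approximation takes $\Theta((\log k+1/\epsilon)/p)$ samples. For $\epsilon$ below a smaller multiple, it takes
$$\frac1{p\epsilon^2}\left(\frac{\log k}{f^4}+\min\left\{\frac{\log k}{f^2},\ \sqrt{\log k},\ \frac1\epsilon\right\}\right).$$
The lower bounds hold for every algorithm. The upper bounds are attained by solving $k$-means on the sample, in any dimension and with no tail assumption. They match up to universal constants, except for $f$ roughly between $(\log k)^{1/8}$ and $(\log k)^{1/4}$, where they match up to a factor $O((\log\log k)^3)$. In that range, more separation saves essentially nothing.

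## 1 Introduction

A common way to cluster a large dataset is to cluster a uniform sample of it. Tang and Monteleoni [15] justified one such heuristic under center separability. Their Corollary 1 obtains a $(1+\epsilon)$-approximation from $O(\log k/p)$ points, provided the separation is at least of order $1/\epsilon^2$ plus a logarithmic term. In that result, higher accuracy has to come from better data.

A practitioner cannot change the separation, but can draw more points. This suggests a question: *at what rate can samples be traded for separation?* We answer it throughout the range $f\ge32$. The main observation is that, apart from sampling noise, one Lloyd update places the centers in a small $\ell_1$-ball around the optimum. Moreover, the centers that move substantially lie near a few common locations.

### 1.1 Preliminaries

A dataset $X$ is a finite multiset in a Euclidean space, and $P$ is the uniform distribution on it. For a distribution $Q$ on $X$, we write $Qg$ for the mean of $g$. The cost of a center set $C$ is $\phi_Q(C)=Q\,d(x,C)^2$, and $\mathrm{opt}_Q$ is its minimum over $|C|\le k$. Let $\phi_*=\mathrm{opt}_P$.

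**Definition 1.** *$X$ is $(f,p)$-clusterable if it has an optimal clustering $T_1,\dots,T_k$, with means $\mu_s$ and masses $p_s=P(T_s)\ge p$, such that for all $r\ne s$,*
$$\|\mu_r-\mu_s\|\ge f\sqrt{\phi_*}\left(\frac1{\sqrt{p_r}}+\frac1{\sqrt{p_s}}\right).\tag{1}$$

Condition (1) is the center separability of [15] in normalized units. An algorithm sees $m$ independent draws from $P$, with empirical distribution $\hat P$, and returns at most $k$ centers. We assume $k\ge3$, $f\ge32$ and $p\le1/(2k)$; the last restriction is used only for lower bounds. We put
$$N=mp,\qquad\lambda=\ln k,\qquad L=\ln(3\lambda).$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

### 1.2 Related work

**Uniform sampling.** For one center, $O(1/\epsilon)$ samples suffice [9]. Balanced $k$-median is treated in [8]. Besides [15], the closest work is that of Carmel and Krauthgamer [5]. In our notation (see Appendix A), they assume $f^2\gtrsim1/p$ and use $O(k/(p\epsilon^2))$ samples. Their conclusion is stronger than ours, since it compares all pairs of constant-factor solutions. For finding a $(1+\epsilon)$-approximation, we need only constant separation. Under their assumption with $p\asymp1/k$, we reduce the sample size from $O(k^2/\epsilon^2)$ to $O(k\log k+k/\epsilon+\log k/\epsilon^2)$. Sensitivity sampling also benefits from stability [2], but it reads the whole dataset.

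**Statistical rates.** For bounded data, the minimax additive error decays as $m^{-1/2}$; see [3], and [7, 18] for recent work. With two moments, [10] obtains error of order $\log^2m\,\sqrt{k/(mp)}$ times the total variance, which can be arbitrarily larger than $\phi_*$. Rates of order $1/m$ hold under margin conditions [12]. Our lower bound shows that center separability does not yield such a rate uniformly.

**Techniques.** We split a Lloyd update according to the points entering and leaving a cluster, as in [11, 15]. Vector contraction [13] is applied to lifted displacements, as in [5]. We also use density nets [6], a perceptron-type covering argument [17], and the standard testing methods for lower bounds [16].

## 2 The trade-off between separation and sample size

For $a\ge1$, define
$$\psi_a=\frac1N+\frac1{f^2}\sqrt{\frac\lambda N}+\min\left\{\frac1{f^2},\ \frac1f\sqrt{\frac\lambda N},\ \frac{a\lambda^{1/4}}{\sqrt N},\ \frac a{N^{1/3}}\right\}.$$

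**Theorem 1.** *There is a universal constant $K$ with the following property. Let $X$ be $(f,p)$-clusterable, $N\ge K\lambda$ and $\eta\in[0,1]$. With probability at least $2/3$, every $(1+\eta)$-approximate solution $C$ for $\hat P$ satisfies*
$$\phi_P(C)\le\big(1+O(\eta+\psi_a)\big)\phi_*,\qquad a=L^{3/2}.$$
*Also, one Lloyd update on the sample turns any 2-approximation for $\hat P$ into a $(1+O(1/N+1/f^2))$-approximation for $P$.*

**Theorem 2.** *There is a universal $c>0$ such that the following holds for every algorithm, possibly randomized.*

1. *If $N\le\lambda/4$, then on some $(f,p)$-clusterable dataset with $\phi_*=0$, it has positive cost with probability greater than $1/3$.*
2. *If $N\ge\lambda$, then on some $(f,p)$-clusterable dataset with $\phi_*>0$, its cost is at least $(1+c\psi_1)\phi_*$ with probability greater than $1/3$.*

Let $m^*$ be the least sample size with which some algorithm returns a $(1+\epsilon)$-approximation, with probability at least $2/3$, on every $(f,p)$-clusterable dataset.

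**Corollary 1.** *There are universal constants $0<c_0<C_0$ such that:*

1. *If $\epsilon\ge C_0/f^2$, then $m^*\asymp(\lambda+1/\epsilon)/p$.*
2. *If $\epsilon\le c_0/f^2$, then $m_0\lesssim m^*\lesssim L^3m_0$, where*
$$m_0=\frac1{p\epsilon^2}\left(\frac\lambda{f^4}+\min\left\{\frac\lambda{f^2},\sqrt\lambda,\frac1\epsilon\right\}\right).$$
*Furthermore, $m^*\asymp m_0$ unless $\lambda^{1/8}L^{-3/4}<f<\lambda^{1/4}$.*

For small $\epsilon$ there are three regimes. In the hard datasets, a small group of points lies between the clusters, and the algorithm must choose the cluster it should join.

| Separation | Order of $p\epsilon^2m_0$ | What must be learned |
|---|---|---|
| $f\le\lambda^{1/8}$ | $\lambda/f^4$ | the lightest cluster |
| $\lambda^{1/8}\le f\le\lambda^{1/4}$ | $\sqrt\lambda$ | the nearest cluster, at separation about $\lambda^{1/4}$ |
| $f\ge\lambda^{1/4}$ | $\lambda/f^2$ | the nearest cluster, at separation about $f$ |

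The first two regimes occur only for extremely large $k$. There is also a jump at $\epsilon\asymp1/f^2$. If $f^2\ge\lambda$, improving the accuracy from $C_0/f^2$ to $c_0/f^2$ multiplies the sample size by $\Theta(\log k)$.

## 3 Analysis of clustering on a sample

This section states the lemmas behind Theorem 1; proofs are in Appendix B. If $\phi_*=0$, the theorem only requires the sample to hit every cluster, which fails with probability at most $ke^{-N}$. So we scale to $\phi_*=1$.

Let $M=\{\mu_1,\dots,\mu_k\}$ and $\ell_s=f/\sqrt{p_s}$. For $x\in T_r$, put $r(x)=r$ and $R(x)=\|x-\mu_r\|$. By optimality, $R(x)=d(x,M)$ and $PR^2=1$.

A *displacement* $\delta=(\delta_1,\dots,\delta_k)$ defines centers $C_\delta=\{\mu_s+\delta_s\}$. It is *admissible* if $\|\delta_s\|\le\ell_s/4$ for all $s$. We write
$$|\delta|_2^2=\sum_sp_s\|\delta_s\|^2,\qquad|\delta|_1=\sum_s\sqrt{p_s}\|\delta_s\|,\qquad\mathcal E_Q(\delta)=\phi_Q(C_\delta)-\mathrm{opt}_Q.$$
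Call $Q$ *regular* if $QR^2\le6$ and $|Q(T_s)-p_s|\le p_s/10$ for all $s$. In particular, $P$ is regular.

### 3.1 The structure of a Lloyd update

**Lemma 1.** *Let $Q$ be regular. Every 2-approximation for $Q$ equals $C_\delta$ for some admissible $\delta$. For any admissible $\delta$, with Voronoi cells $V_s$ and Lloyd update $C_{\bar\delta}$ under $Q$:*

1. *If $x\in T_r\cap V_s$ and $r\ne s$, then $\|\mu_r-\mu_s\|\le3R(x)$ and $\|x-\mu_s\|\le2R(x)$.*
2. *$0.8p_s\le Q(V_s)\le1.2p_s$ for all $s$.*
3. *$|\delta-\bar\delta|_2^2\le\frac54\mathcal E_Q(\delta)$, and $\mathcal E_Q(\delta')\le2\mathcal E_Q(\delta)+3|\delta-\delta'|_2^2$ for every $\delta'$.*

In this setting, we remove the sampling noise from the update by putting
$$\nu_s=Q[(x-\mu_s)1_{T_s}],\qquad\tilde\delta_s=\bar\delta_s-\nu_s/Q(V_s).$$
Let $\mathcal D=\{\delta:|\delta|_1\le90/f\}$ and $\Delta=90/(f\sqrt p)$. Every $\delta\in\mathcal D$ is admissible, with $|\delta|_2\le90/f$ and $\sum_s\|\delta_s\|\le\Delta$.

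**Lemma 2.** *$\tilde\delta\in\mathcal D$.*

Next we locate the centers that move the most. Put $b_0=\lambda^2$, and call a block $\delta_s$ *large* if $\|\delta_s\|>\Delta/b_0$. Let $R^2Q$ be the measure with density $R^2$ with respect to $Q$. Let $t_s(Q)$ be the least radius of a closed ball about $\mu_s$ with $R^2Q$-mass at least $1/b_0$, or $\infty$ if there is none.

**Lemma 3.**

1. *$\sum_{s:\,\tilde\delta_s\text{ large}}p_s\,t_s(Q)\|\tilde\delta_s\|\le72$.*
2. *For each measure $\omega$ on $X$ of mass at most $100$, there is a nonempty $A\subseteq M$ with $|A|\le100b_0$ such that $d(\mu_s,A)\le2t_s(Q)$ for all $s$ and all $Q$ with $R^2Q\le\omega$.*

### 3.2 The points between clusters

Let $S(x)=\{s:\|\mu_s-\mu_{r(x)}\|\le3R(x)\}$ and $B=\{x:|S(x)|\ge2\}$. By Lemma 1, under an admissible displacement the center nearest to $x$ has its index in $S(x)$. So only points of $B$ can change cluster. Put
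$$h_\delta(x)=d(x,C_\delta)^2-R(x)^2,\qquad H_\delta=h_\delta1_B.$$

Fix $x_1,\dots,x_m\in X$, let $\Lambda^2=\sum_iR(x_i)^2$, and regard $H_\delta$ as a vector in $\mathbb R^m$. For $F\subseteq\mathbb R^m$, let $\mathcal R(F)=\mathbb E\sup_{v\in F}\sum_i\sigma_iv_i$, where the $\sigma_i$ are independent uniform signs. For a set of displacements, $\mathcal R$ refers to the corresponding vectors $H_\delta$.

**Lemma 4.**

1. *$\mathcal R(\mathcal D)\lesssim\Lambda\Delta\sqrt\lambda$.*
2. *Let $b\ge1$ and $\zeta>0$. Let $F$ consist of the differences $H_\delta-H_{\delta'}$ of norm at most $\zeta\Lambda$, where $\delta,\delta'\in\mathcal D$ each have at most $b$ nonzero blocks. Then $\mathcal R(F)\lesssim\Lambda(\Delta+\zeta\sqrt{b\lambda})$.*

A moved center can be described either by its index or by its offset from $A$. Choosing the shorter description gives the next lemma, which is the source of the $\sqrt{\log k}$ term.

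**Lemma 5.** *Suppose $f^4\le\lambda$ and $1\le u\le\sqrt\lambda$. Let $A\subseteq M$ be nonempty with $|A|\le100b_0$, and let $\mathcal D(A,u)$ consist of all $\delta\in\mathcal D$ with*
$$\sum_{s:\,\delta_s\text{ large}}\min\{\lambda\|\delta_s\|^2,\ d(\mu_s,A)^2\}\le288u/p.$$
*Then $\mathcal R(\mathcal D(A,u))\lesssim L^{3/2}\Lambda\sqrt{u/p}$.*

## 4 Future work

We have not determined whether a power of $\log\log k$ is needed in the middle regime. We also locate the jump at $\epsilon\asymp1/f^2$ only up to constants, and we treat only constant success probability.

## 5 Appendix A: relation to other stability assumptions

The following relations are essentially known [1, 14, 15]. We include them because they transfer both theorems to the $\rho$-separation used in [14, 5], with $f\asymp1/\rho$, and to $(1+\alpha)$-weak-deletion stability [1], with $f\asymp\sqrt\alpha$. Here $1/\rho$ and $\alpha$ must exceed a constant. Let $\phi_{k-1}$ be the optimal cost with $k-1$ centers.

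**Proposition 1.** *Let $\phi_*>0$. If $\phi_*\le\rho^2\phi_{k-1}$ with $\rho<1$, then (1) holds with $f^2=(\rho^{-2}-1)/2$. If $X$ is $(1+\alpha)$-weak-deletion stable, then (1) holds with $f=\sqrt\alpha/2$. Conversely, (1) with $f\ge1$ implies $\phi_{k-1}\ge(f-1)^2\phi_*$ and $(1+f^2)$-weak-deletion stability.*

*Proof.* Merging $T_r$ and $T_s$ increases the cost by $\|\mu_r-\mu_s\|^2/(p_r^{-1}+p_s^{-1})$, which is at least $\phi_{k-1}-\phi_*$. This gives the first claim. Weak-deletion stability says that $p_r\|\mu_r-\mu_s\|^2>\alpha\phi_*$ for all $r\ne s$, which gives both claims about it.

Finally, the $k$ open balls of radii $f\sqrt{\phi_*/p_s}$ about the $\mu_s$ are disjoint, so any $k-1$ centers $C$ miss one of them. The triangle inequality in $L^2$ on that cluster gives $f\sqrt{\phi_*}\le\sqrt{\phi_P(C)}+\sqrt{\phi_*}$. □

## 6 Appendix B: proofs

We use three standard facts.

**(F1)** [13] If $g_i:\mathbb R^k\to\mathbb R$ are 1-Lipschitz, then for any bounded family of arrays $y=(y_{is})$,
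$$\mathbb E\sup_y\sum_i\sigma_ig_i(y_{i1},\dots,y_{ik})\le\sqrt2\,\mathbb E\sup_y\sum_{i,s}\sigma_{is}y_{is}.$$

**(F2)** If nonempty sets $F_1,\dots,F_q$ consist of vectors of norm at most $a$, then $\mathcal R(\bigcup_jF_j)\le\max_j\mathcal R(F_j)+O(a\sqrt{\ln q})$. This follows from concentration for convex Lipschitz functions of signs [4].

**(F3)** (Chaining; see [4].) Let $\mathcal N(\zeta)$ be the largest size of a subset of a bounded set $F$ with pairwise distances greater than $\zeta$. For every $\zeta_1>0$,
$$\mathcal R(F)\lesssim\int_{\zeta_1/2}^\infty\sqrt{\ln\mathcal N(\zeta)}\,d\zeta+\mathcal R\{v-v':v,v'\in F,\ \|v-v'\|\le\zeta_1\}.$$

*Proof of Lemma 1.* A 2-approximation $C$ has cost at most $12$. Since $d(\mu_{r(x)},C)\le d(x,C)+R(x)$,
$$0.9\sum_sp_s\,d(\mu_s,C)^2\le(\sqrt{12}+\sqrt6)^2<35.$$
Hence $d(\mu_s,C)<8/\sqrt{p_s}\le\ell_s/4$. The balls with these radii are disjoint, so each contains exactly one center.

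For part 1, let $D=\|\mu_r-\mu_s\|\ge\ell_r+\ell_s$. Since $x\in V_s$,
$$D-R(x)\le\|x-\mu_s\|\le R(x)+\|\delta_r\|+\|\delta_s\|\le R(x)+D/4.$$
Thus $D\le8R(x)/3$ and $\|x-\mu_s\|\le5R(x)/3$. In particular,
$$x\in V_s\triangle T_s\quad\Longrightarrow\quad\ell_s\le3R(x)\ \text{ and }\ \|x-\mu_s\|\le2R(x).\tag{2}$$
Markov's inequality gives $Q(V_s\triangle T_s)\le54p_s/f^2\le p_s/10$, proving part 2.

For part 3, let $\Phi\ge\mathrm{opt}_Q$ be the cost of the partition $\{V_s\}$ with its own centroids. Then
$$\phi_Q(C_{\delta'})\le\Phi+\sum_sQ(V_s)\|\delta'_s-\bar\delta_s\|^2,$$
with equality at $\delta'=\delta$. So $\sum_sQ(V_s)\|\delta_s-\bar\delta_s\|^2\le\mathcal E_Q(\delta)-(\Phi-\mathrm{opt}_Q)$. Both claims follow from part 2 and $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. □

*Proof of Lemma 2.* By definition,
$$\tilde\delta_s=Q[(x-\mu_s)(1_{V_s}-1_{T_s})]/Q(V_s).\tag{3}$$
Let $\theta_s=Q[R^21_{V_s\triangle T_s}]$. Each point lies in at most two of these symmetric differences, so $\sum_s\theta_s\le12$. By (2), $\|x-\mu_s\|\le6R(x)^2/\ell_s$ on $V_s\triangle T_s$. Therefore $\sqrt{p_s}\|\tilde\delta_s\|\le7.5\,\theta_s/f$. Summing over $s$ completes the proof. □

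*Proof of Lemma 3.* Write $t_s=t_s(Q)$. The points with $\|x-\mu_s\|<t_s$ have $R^2Q$-mass less than $1/b_0$. By the preceding calculation, their contribution to (3) has norm at most $7.5/(b_0f\sqrt p)=\Delta/(12b_0)$. In particular, $t_s<\infty$ if $\tilde\delta_s$ is large.

If $t_s>0$, the other points of $V_s\triangle T_s$ satisfy $\|x-\mu_s\|\le4R(x)^2/t_s$ by (2). They contribute at most $5\theta_s/(p_st_s)$. Every large block thus has $p_st_s\|\tilde\delta_s\|\le6\theta_s$, which proves part 1.

For part 2, if $\omega(X)<1/b_0$, then every $t_s(Q)$ is infinite and any singleton will do. Otherwise let $\tau_s$ be the least radius of a closed ball about $\mu_s$ with $\omega$-mass at least $1/b_0$. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. Let $A$ be the centers of the kept balls. Then $|A|\le100b_0$ and $d(\mu_s,A)\le2\tau_s\le2t_s(Q)$. □

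*Proof of Lemma 4.* For $x\in B$ and $s\in S(x)$, we have $\ell_s\le3R(x)$ and $\|x-\mu_s\|\le4R(x)$. If $x_i\in B$ and $s\in S(x_i)$, put $v_{is}=(-2(x_i-\mu_s),\ell_s)$; otherwise put $v_{is}=0$. Then $\|v_{is}\|\le9R(x_i)$. With $w_s=(\delta_s,\|\delta_s\|^2/\ell_s)$, for $x_i\in B$ we have
$$H_\delta(x_i)=\min_{s\in S(x_i)}\left(\|x_i-\mu_s\|^2-R(x_i)^2+\langle v_{is},w_s\rangle\right).$$
Let $Z_s=\|\sum_i\sigma_{is}v_{is}\|$, so that $\mathbb EZ_s\le9\Lambda$. Since $\|w_s\|\le\sqrt2\|\delta_s\|$, (F1) gives, for every nonempty $\mathcal K\subseteq\mathcal D$,
$$\mathcal R(\mathcal K)\le2\,\mathbb E\sup_{\delta\in\mathcal K}\sum_s\|\delta_s\|Z_s.\tag{4}$$
Each $Z_s$ is a supremum of sign sums whose coefficient vectors have norm at most $9\Lambda$. By (F2), $\mathbb E\max_sZ_s\lesssim\Lambda\sqrt\lambda$, which proves part 1.

For part 2, give $\delta$ the profile $n_s=\lceil b\|\delta_s\|/\Delta\rceil$. Then $\sum_sn_s\le2b$, so there are at most $(k+1)^{2b}$ profiles. By (4), the displacements with a fixed profile have $\mathcal R\le36\Lambda\Delta$. Hence $F$ is a union of at most $(k+1)^{4b}$ sets, each with $\mathcal R\le72\Lambda\Delta$. Applying (F2) completes the proof. □

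*Proof of Lemma 5.* We may assume $\Lambda>0$. For $x\in B$ and $\delta\in\mathcal D$ we have $d(x,C_\delta)\le2R(x)$. So for $\delta,\delta'\in\mathcal D$ and every $x$,
$$|H_\delta(x)-H_{\delta'}(x)|\le4R(x)\,|d(x,C_\delta)-d(x,C_{\delta'})|\le4R(x)\max_s\|\delta_s-\delta'_s\|.\tag{5}$$

*Step 1: removing small blocks.* Obtain $\delta^{(b)}$ from $\delta$ by zeroing the blocks of norm at most $\Delta/b$. It has at most $b$ nonzero blocks. Put $b_{j+1}=b_j^{3/2}$, and let $j_*=O(L)$ be the first index with $b_{j_*+1}\ge k$. Telescope along
$$\delta^{(b_0)},\ \dots,\ \delta^{(b_{j_*})},\ \delta.$$
By (5), Lemma 4 applies to the $j$th difference with $b=b_{j+1}$ and $\zeta=4\Delta/b_j$. Since $\sqrt{b_{j+1}\lambda}\le b_j$, each difference contributes $O(\Lambda\Delta)$.

As $\Delta^2\le8/p$, the total $O(L\Lambda\Delta)$ is within the claimed bound. It remains to treat $\mathcal K=\{\delta^{(b_0)}:\delta\in\mathcal D(A,u)\}$.

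*Step 2: reducing to few points.* Let $\Delta/(2b_0)\le\zeta\le8\Delta$. Take $\mathcal N\ge2$ members of $\mathcal K$ whose vectors $H_\delta/\Lambda$ are pairwise more than $\zeta$ apart. Draw an index $i$ with probability $R(x_i)^2/\Lambda^2$. For each pair, the variable $|H_\delta(x_i)-H_{\delta'}(x_i)|/R(x_i)$ is at most $8\Delta$ and has mean square greater than $\zeta^2$. It therefore exceeds $\zeta/2$ with probability $\gtrsim b_0^{-2}$.

By independent repetition, a union bound and (5), there is a set $Y$ of $O(b_0^2\ln\mathcal N)$ points such that every pair satisfies
$$\max_{x\in Y}|d(x,C_\delta)-d(x,C_{\delta'})|>\zeta/8.\tag{6}$$

*Step 3: encoding the distances.* Put $\xi=\zeta/120$. We encode each $\delta\in\mathcal K$ by a string that determines $d(x,C_\delta)$ within $7\xi$ for all $x\in Y$. The decoder knows $M$, $A$ and $Y$.

Let $J=\{s:\|\delta_s\|>\xi\}$, so $|J|\le b_0$. Leaving the centers outside $J$ unmoved causes error at most $\xi$. For each $x\in Y$, fix in advance its $\lfloor b_0\rfloor+1$ nearest members of $M$. We record which members of $J$ occur in these lists. This determines $\min_{s\notin J}\|x-\mu_s\|$ on $Y$.

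For $s\in J$, let $c_s=\mu_s+\delta_s$. We have two options:

- write $s$ in binary, and let $a$ be the point of $Y\cup\{\mu_s\}$ nearest to $c_s$;
- omit $s$, and let $a$ be the point of $Y\cup A$ nearest to $c_s$.

Record $a$ and put $w=c_s-a$. The first option has $\|w\|\le\|\delta_s\|$, and the second has $\|w\|\le\|\delta_s\|+d(\mu_s,A)$. In both, every $x\in Y$ satisfies $\|w\|\le\|x-c_s\|$ and $\|x-a\|\le2\|x-c_s\|$.

Start from $w'=0$. While some $x\in Y$ has $|\langle w-w',x-a\rangle|>\xi\|x-a\|$, add $\pm\xi(x-a)/\|x-a\|$ to $w'$, using the sign of that inner product. Record $x$ and the sign. Each step lowers $\|w-w'\|^2$ by more than $\xi^2$, so there are at most $\|w\|^2/\xi^2$ steps. Finally record $q=\lfloor\|w\|/\xi\rfloor$ in unary.

For $x\in Y$, the number $\|x-a\|^2-2\langle x-a,w'\rangle+q^2\xi^2$ differs from $\|x-c_s\|^2$ by at most
$$2\xi\|x-a\|+2\xi\|w\|\le6\xi\|x-c_s\|.$$
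The square root of its positive part is therefore within $6\xi$ of $\|x-c_s\|$, as required.

*Step 4: counting.* The alphabet, including separators, has $O(b_0|Y|)$ symbols. With the shorter option, the number of symbols spent on $s\in J$ is
$$O\left(\xi^{-2}\left(\|\delta_s\|^2+\min\{\lambda\|\delta_s\|^2,d(\mu_s,A)^2\}\right)\right).$$
Every nonzero block is large, so the whole string has length $O(G)$, where $G=u/(p\zeta^2)$. Since $14\xi<\zeta/8$, (6) shows that the $\mathcal N$ strings are distinct. Thus $\ln\mathcal N\lesssim G\ln(b_0^3\ln\mathcal N)$. As $1\lesssim G\lesssim uf^2b_0^2\le\lambda^5$, it follows that
$$\ln\mathcal N\lesssim\frac{uL}{p\zeta^2}.$$

Apply (F3) with $\zeta_1=\Delta/b_0$ to $\{H_\delta/\Lambda:\delta\in\mathcal K\}$, whose diameter is at most $8\Delta$. The integral is $O(L^{3/2}\sqrt{u/p})$. By Lemma 4 with $b=b_0$, the remainder is $O(\Delta)$. □

*Proof of Theorem 1.* Let $T_s^\circ=T_s\setminus B$, and take $Q=\hat P$ in the definition of $\nu_s$. With probability at least $0.8$, $\hat P$ is regular and
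$$\sum_s\frac{\|\nu_s\|^2+\|(P-\hat P)[(x-\mu_s)1_{T_s^\circ}]\|^2}{p_s}\lesssim\frac1N,\qquad\max_s\frac{|(P-\hat P)(T_s^\circ)|}{p_s}\lesssim\sqrt{\frac\lambda N}.\tag{7}$$
Indeed, $\hat PR^2>6$ has probability at most $1/6$, and the sum in (7) has expectation at most $2/N$. The statements about masses follow from Bernstein's inequality and a union bound, once $K$ is large. We work on this event.

By Lemma 1, the $(1+\eta)$-approximations for $\hat P$ form a compact set of admissible displacements. Let $\hat\delta$ be one with the largest cost on $P$, and form $\bar\delta$ and $\tilde\delta$ from it. Since $\mathcal E_{\hat P}(\hat\delta)\le6\eta$, Lemma 1 and (7) give
$$|\bar\delta-\tilde\delta|_2^2\lesssim1/N,\qquad|\hat\delta-\tilde\delta|_2^2\lesssim\eta+1/N.\tag{8}$$
Which entry of the minimum in $\psi_a$ is smallest does not depend on the sample. So we may treat the entries separately.

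*The first entry.* Lemma 1, applied at $0$, gives $\mathcal E_P(\delta)\le3|\delta|_2^2$ for every $\delta$. By Lemma 2 and (8), $\mathcal E_P(\hat\delta)\lesssim\eta+1/N+1/f^2$. Likewise $\mathcal E_P(\bar\delta)\lesssim1/N+1/f^2$. The latter argument applies to the update of any 2-approximation, which proves the theorem's last assertion.

*A common reduction.* For $\delta'\in\mathcal D$, we have $\mathcal E_P(\delta')=Ph_{\delta'}$ and $\hat Ph_{\delta'}\le\mathcal E_{\hat P}(\delta')$. Applying Lemma 1 first to $P$ and then to $\hat P$ gives
$$\mathcal E_P(\hat\delta)\le24\eta+9|\hat\delta-\delta'|_2^2+2(P-\hat P)h_{\delta'}.$$
On $T_s^\circ$, we have $h_{\delta'}(x)=\|\delta'_s\|^2-2\langle x-\mu_s,\delta'_s\rangle$. By (7), (8) and Cauchy–Schwarz,
$$\mathcal E_P(\hat\delta)\le O\left(\eta+\frac1N+\frac1{f^2}\sqrt{\frac\lambda N}+\frac1{f\sqrt N}+|\tilde\delta-\delta'|_2^2\right)+2(P-\hat P)H_{\delta'}.\tag{9}$$
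The term $1/(f\sqrt N)$ is at most each of the last three entries.

*The second entry.* Take $\delta'=\tilde\delta$. Symmetrization, Lemma 4 and $\mathbb E\Lambda\le\sqrt m$ give
$$\mathbb E\sup_{\delta\in\mathcal D}(P-\hat P)H_\delta\lesssim f^{-1}\sqrt{\lambda/N}.$$
The supremum is nonnegative, so Markov's inequality bounds it with additional failure probability at most $0.1$.

*The last two entries.* If $f^4>\lambda$, these are redundant. The second entry is then at most the third, and
$$\min\{f^{-2},f^{-1}\sqrt{\lambda/N}\}\le(f^{-2})^{1/3}(f^{-1}\sqrt{\lambda/N})^{2/3}\le N^{-1/3}.$$
So assume $f^4\le\lambda$. Put $u=\min\{\sqrt\lambda,N^{1/3}\}$ and $t_s=t_s(\hat P)$.

If $u=\sqrt\lambda$, take $\delta'=\tilde\delta$. Otherwise obtain $\delta'$ by zeroing the large blocks of $\tilde\delta$ with $t_s>u\|\tilde\delta_s\|$. Lemma 3 then gives $|\tilde\delta-\delta'|_2^2\le72/u=72\sqrt{u/N}$. In both cases, every large block of $\delta'$ satisfies
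$$\min\{\lambda\|\delta'_s\|^2,4t_s^2\}\le4u\,t_s\|\delta'_s\|.\tag{10}$$

Let $\hat P'$ come from an independent sample of size $m$. The displacement $\delta'$ does not depend on it, and $PH_{\delta'}^2\le16\Delta^2$ by (5). By Chebyshev's inequality, $(P-\hat P')H_{\delta'}\lesssim1/(f\sqrt N)$ except with probability $0.01$.

The measure $\omega=R^2(\hat P+\hat P')$ has mass at most $100$ except with probability $0.02$. In that case let $A$ be the set that Lemma 3 assigns to $\omega$. By (10) and Lemma 3, $\delta'\in\mathcal D(A,u)$.

Exchanging the $i$th points of the two samples preserves their joint law, and changes neither $\omega$ nor $A$. We may therefore symmetrize with $A$ fixed. Applying Lemma 5 to each sample, with $\Lambda\le10\sqrt m$, gives
$$\mathbb E\Big[1_{\{\omega(X)\le100\}}\sup_{\delta\in\mathcal D(A,u)}(\hat P'-\hat P)H_\delta\Big]\lesssim L^{3/2}\sqrt{u/N}.$$
By Markov's inequality, $(P-\hat P)H_{\delta'}\lesssim L^{3/2}\sqrt{u/N}$, with total additional failure probability at most $0.1$. Since $\sqrt{u/N}=\min\{\lambda^{1/4}N^{-1/2},N^{-1/3}\}$, substituting into (9) completes the proof. □

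*Proof of Corollary 1.* By Theorem 2, a successful algorithm has $N>\lambda/4$. It can ignore extra samples, so after multiplying $m$ by four we have $N\ge\lambda$, and hence $c\psi_1\le\epsilon$. This gives the lower bound in part 1. Take $c_0<\min\{c,1\}$. If $\epsilon\le c_0/f^2$, the minimum in $\psi_1$ cannot equal $1/f^2$, and solving for $N$ gives $N\gtrsim pm_0$.

For the upper bounds, apply Theorem 1 with $\eta=0$. Part 1 follows from $\psi_a\le1/N+2/f^2$. In part 2, $pm_0\ge\max\{\lambda,1/\epsilon\}$, so a large constant multiple of $L^3m_0$ samples suffices. The factor $L^3$ multiplies only the entries $\sqrt\lambda$ and $1/\epsilon$. If $f^4\ge\lambda$, neither is needed, since $\lambda/f^2\le\sqrt\lambda\le1/\epsilon$. If $f^8\le\lambda/L^6$, the factor is absorbed, since $L^3\sqrt\lambda\le\lambda/f^4$. □

## 7 Appendix C: details on the hard datasets

We prove Theorem 2 with four families. The first proves part 1. The others give the three summands of $\psi_1$, the largest of which is at least $\psi_1/3$. In each family the hidden parameter is uniformly random, so failure on average implies failure on some fixed dataset.

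We describe datasets by weighted atoms. Arbitrarily small changes in the parameters make the weights rational, giving finite multisets. A *filler* is an atom of mass at least $p$, placed far from everything else. We place fillers so far away that they satisfy (1), and that sharing a center with one costs more than $2\phi_*$. They absorb the unused mass, which is sufficient because $p\le1/(2k)$.

In the last three families, the atoms have known locations. The returned centers thus induce a known partition of the atoms. Their cost is at least that of this partition with its own centroids.

**Finding every cluster.** Take one filler and $k-1$ atoms of mass $p$. Place each of these atoms independently at one of $100k$ locations reserved for it. Then $\phi_*=0$. If $N\le\lambda/4$, negative association of occupancy indicators bounds the probability of seeing all of them by
$$(1-(1-p)^m)^{k-1}\le\exp(-(k-1)e^{-2N})\le1/e.$$
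An unseen atom receives a center with conditional probability at most $1/100$. So the cost is positive with probability greater than $1/3$.

**Estimating a mean.** Let $\gamma=1/(10\sqrt N)$ and $\theta\in\{\pm1\}$. Take $k-1$ fillers, and atoms at $\pm1$ with masses $p(1\pm\gamma\theta)/2$. Then $\phi_*=p(1-\gamma^2)$. A solution with ratio below $1+\gamma^2$ serves both atoms with one center, whose sign is $\theta$.

The two sample laws have KL divergence at most $4N\gamma^2=0.04$. By Pinsker's inequality, every test errs with probability at least $0.42$. This gives the term $1/N$.

**Finding the lightest cluster.** Let $u=\lceil12f^2\rceil$, $\beta=p/u$ and $\gamma=\frac15\sqrt{\lambda/N}$. Take one filler, an atom of mass $\beta$ at the origin, and *cores* at orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{k-1}$. A hidden core $\theta$ has mass $p$, and the others have mass $(1+\gamma)p$.

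Joining two cores costs at least $p$. Joining the origin to a core of mass $q$ costs $q\beta/(q+\beta)$. So the optimum joins it to core $\theta$, and $\phi_*\le\beta$. The optimal centers are at distance at least $1\ge2f\sqrt{\phi_*/p}$, so (1) holds. Every other partition has ratio at least
$$1+\frac{\gamma\beta}{(1+\gamma)p+\beta}\ge1+\frac\gamma{2u}.$$

Any two sample laws have KL divergence $N\gamma\ln(1+\gamma)\le\lambda/25$. This bounds the mutual information between $\theta$ and the sample. By Fano's inequality, identifying $\theta$ with probability $2/3$ requires information at least
$$\frac23\ln\frac{2(k-1)}3+\frac13\ln\frac{k-1}{3(k-2)}\ \ge\ \frac\lambda{20}\qquad(k\ge3).$$
This gives the term $f^{-2}\sqrt{\lambda/N}$.

**Finding the nearest cluster.** Fix an integer $u\ge12f^2$, and put
$$D=\min\{\lfloor\log_2(k-1)\rfloor,u^2\},\quad\beta=\frac pu,\quad g=\frac1{20u},\quad\kappa=g\sqrt D,\quad\gamma=\min\left\{\frac12,\sqrt{\frac{uD}{200N}}\right\}.$$
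Note that $\kappa\le1/20$. For a hidden $\theta\in\{\pm1\}^D$, the dataset lies in $\mathbb R^{2^D}\times\mathbb R^D$ and consists of:

- a core $a_y=(\mathbf e_y,y/\sqrt D)$ of mass $p$, for each $y\in\{\pm1\}^D$;
- *light atoms* $(0,\pm\kappa\mathbf e_j)$ of masses $\beta(1\pm\gamma\theta_j)/(2D)$, for $j\le D$;
- $k-2^D$ fillers.

Every light atom $x$ has $\|x\|=\kappa$ and $|\langle x,a_y\rangle|=g$. Hence $\phi_*\le3\beta$, whereas joining two cores costs at least $p$.

Consider a partition that keeps the cores apart and the fillers alone. Let $w_y$ be the light mass assigned to $a_y$, and let $z_y$ be the mass-weighted sum of its positions. The cost is
$$\beta\kappa^2+\sum_y\frac{2pw_y}{p+w_y}-\sum_y\frac{2p\langle a_y,z_y\rangle}{p+w_y}-\sum_y\frac{\|z_y\|^2}{p+w_y}.\tag{11}$$
Let $\hat y$ be a core receiving the largest number of light atoms. It can be read off without knowing $\theta$. We claim that moving all light atoms to $\hat y$ does not increase (11).

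Put $t=\beta-w_{\hat y}$ and $w=\max_yw_y$. The light atoms have masses within a factor three of each other, so $\beta-w\ge t/3$. The first sum therefore falls by at least
$$2p\beta\left(\frac1{p+w}-\frac1{p+\beta}\right)\ge\frac t{2u}.$$
In the second sum, we account separately for the terms $y\ne\hat y$, the change of numerator at $\hat y$, and the change of denominator there. Each contributes at most $2gt$. In the third sum, they contribute at most $\kappa^2t/u$, $2\kappa^2t/u$ and $\kappa^2t/u$. The total is at most $0.31t/u$, which proves the claim.

When $a_y$ receives all light atoms, the only term of (11) that depends on $y$ is
$$-\frac{2p}{p+\beta}\,\beta\gamma g\,\frac{\langle y,\theta\rangle}D.$$
So it is optimal to give them all to $a_\theta$. This moves one center by at most $2/u$. The optimal centers are at distance at least $1\ge2f\sqrt{3/u}$, and (1) holds.

Let $\rho$ be the fraction of coordinates in which $\hat y$ and $\theta$ differ. The relative excess cost is at least
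$$\frac{2\beta\gamma g\rho}{3\beta}=\frac{\gamma\rho}{30u}.$$
For partitions that join two cores or share a filler, this bound holds with $\hat y$ chosen arbitrarily.

Sample laws whose parameters differ in one coordinate have KL divergence at most $4N\gamma^2/(uD)\le1/50$. Their total variation distance is thus at most $0.1$. By Assouad's lemma, $\mathbb E\rho\ge0.45$, so $\Pr(\rho\ge0.1)\ge0.35/0.9>1/3$. With that probability, the relative excess is at least
$$\frac\gamma{300u}\asymp\min\left\{\frac1u,\ \sqrt{\frac\lambda{uN}},\ \sqrt{\frac uN}\right\}.\tag{12}$$

Finally, put $u_*=\min\{\sqrt\lambda,N^{1/3}\}$ and choose $u=\lceil12\max\{f^2,u_*\}\rceil$. If $u_*\ge f^2$, then (12) has order $\min\{\lambda^{1/4}N^{-1/2},N^{-1/3}\}$. Otherwise it has order $\min\{f^{-2},f^{-1}\sqrt{\lambda/N}\}$. In both cases it is at least a constant times the last summand of $\psi_1$. This completes the proof of Theorem 2. □
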